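# A Short Proof of Fast and Near-Optimum Convex Gate Sizing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Daboul, Hähnle, Held, and Schorr gave a running time bound for solving feasible, smooth, convex gate sizing instances up to a factor $1+\epsilon$ in power and delay. Their proof nests a conditional gradient method, a resource sharing algorithm, and a binary search. We derive their theorem from a single loop and one potential function. The only algorithmic result we import is that the fractional knapsack problem can be solved in linear time. The dependence on $\epsilon$ improves from $\epsilon^{-3}\log(1/\epsilon)$ to $\epsilon^{-2}$, and one assumption becomes unnecessary.**

**We measure sizes in the maximum norm and gradients in its dual, as the conditional gradient analysis behind the original proof requires. If gradients are measured in the maximum norm instead, we prove the original bound when each edge delay depends on boundedly many gates. For unrestricted delays, no deterministic first-order method attains the bound under that reading.**

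***Index Terms*—Gate sizing, convex optimization, multiplicative weights, conditional gradient method, fractional knapsack**

## I. Introduction

In gate sizing one chooses a size for each gate of a circuit so that all signals arrive within the cycle time and the power consumption is as small as possible. With continuous sizes and RC delays, a change of variables makes this problem convex [7].

The main theorem of Daboul, Hähnle, Held, and Schorr [5, Theorem 6] concerns feasible convex instances with Lipschitz continuous gradients. It states that the optimum power and the cycle time can both be met up to a factor $1+\epsilon$ in time

$$\mathcal{O}\left(u_{\max}^2\hat K\cdot T_{grad}\cdot\rho\cdot\hat U\cdot\epsilon^{-3}\log|\mathscr P|\,\log\frac{\log\hat U}{\epsilon}\right). \tag{1}$$

Here $\mathscr P$ is the set of signal paths and $T_{grad}$ is the cost of a gradient. The other parameters are defined in Section III.

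Their proof has three layers. A binary search fixes a power budget. For each budget, the resource sharing algorithm of Müller, Radke, and Vygen [14] tests feasibility. Each of its oracle calls is answered by a full run of the conditional gradient method [8], [11]. The convergence theorems for the two inner layers are taken from the literature.

We replace all three layers by one repeated step: *minimize the linearized power subject to one weighted average of the linearized path constraints, and add the minimizer to a running mean.* This step is a fractional knapsack problem. The optimum sizing is always feasible for it, so the power stays small without a budget. An exponential potential controls the delays.

The individual ideas are known. Linearizing and averaging goes back to Frank and Wolfe [8], and replacing all constraints by one changing inequality is the aggregation principle of Ermoliev, Kryazhimskii, and Ruszczyński [6]. Exponential potentials are standard in fractional packing [15]. Their use with an asymmetric range of values appears in [1], and their relation to the conditional gradient method is described in [16]. As in [5], path weights are computed by the method of Hähnle [10]. The closest general algorithms we know are that of Lan, Romeijn, and Zhou [13], whose bound depends on an optimum dual multiplier, and that of Cheng et al. [4], which removes this dependence by an outer loop.

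Our contributions are:

- A short, direct proof of (1), with gradients measured in the dual of the maximum norm. It saves the factor $\hat U\epsilon^{-1}\log(\epsilon^{-1}\log\hat U)$.
- A treatment of the case where gradients are measured in the maximum norm. There (1) holds if each edge delay depends on boundedly many gates, and fails in general for deterministic first-order methods.

Section II states the problem, and Section III contains the whole proof of the main theorem. Section IV deals with the alternative norm and is not used in that proof. Section V compares the two proofs.

## II. Problem formulation

Let $\mathcal G$ be a set of $n$ gates and $X\subset\mathbb R^{\mathcal G}$ the set of allowed size vectors. Gate $g$ consumes $power_g(x_g)\ge0$. The timing graph $G=(V,E)$ is an acyclic digraph whose edges carry functions $delay_e:X\to\mathbb R$. Let $\mathscr P$ be the set of its maximal paths, and write $delay_P=\sum_{e\in P}delay_e$. For a cycle time $T$, the problem is

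$$\begin{aligned}\min\quad & power(x):=\sum_{g\in\mathcal G}power_g(x_g)\\ \text{s.t.}\quad & delay_P(x)\le T\quad(P\in\mathscr P),\qquad x\in X.\end{aligned}\tag{2}$$

We assume throughout that (2) is feasible, and $x^*$ denotes an optimum solution. For $0<\epsilon\le1$, an *$\epsilon$-solution* is a vector $x\in X$ with

$$power(x)\le(1+\epsilon)\,power(x^*),\qquad delay_P(x)\le(1+\epsilon)T\quad(P\in\mathscr P).$$

## III. Continuous gate sizing

The assumptions of [5] are the following, where $power(l)>0$ is understood.

- **A1** $X=[l,u]$ with $1\le l_g\le u_g\le u_{\max}$ for all $g$.
- **A2** Each $delay_e$ is convex. Each $power_g$ is convex and nondecreasing.
- **A3** $power(u)\le\hat U\cdot power(l)$.
- **A4** $\nabla power$ has Lipschitz constant $K_P$.
- **A5** $\nabla\sum_{e\in E}delay_e$ has Lipschitz constant $K_D$.
- **A6** $delay_e\ge d_{\min}>0$ on $X$ for all $e$.

Assumptions A4 and A5 do not name a norm. The diameter of $X$ enters (1) in the maximum norm, and the conditional gradient bound [11] used in [5] then needs the dual norm for gradients. So in this section, Lipschitz constant $K$ means

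$$\|\nabla f(x)-\nabla f(y)\|_1\le K\|x-y\|_\infty\qquad(x,y\in X). \tag{3}$$

Let $T_{grad}$ be the time for computing the gradient of a nonnegative combination of $power$ and the edge delays. We let it also cover one evaluation of all $power_g$ and $delay_e$ and one pass over $\mathcal G$ and $G$. These steps are not charged separately in [5] either. Arithmetic operations, exponentials, and logarithms have unit cost.

With $\hat K:=\max\{K_P/power(l),\,K_D/d_{\min}\}$ as in [5], our bound has two parameters:

$$C:=\max\{1,\ u_{\max}^2\hat K\},\qquad W:=\max\Big\{1,\ \max_{x\in X,\,P\in\mathscr P}\frac{delay_P(x)}{T}\Big\}.$$

We work with the scaled functions $p:=power/power(l)$, $d_e:=delay_e/T$, and $d_P:=delay_P/T$.

### A. Adding a Point to a Mean

Write $f^x(y):=f(x)+\langle\nabla f(x),y-x\rangle$ for the linearization of $f$ at $x$. If $f$ is convex, then $f^x\le f$.

**Lemma 1.** *Assume A1, A2, and A4–A6, and let $f$ be $p$ or some $d_P$. For $x,s\in X$, $t\ge0$, and $y=\frac{tx+s}{t+1}$,*

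$$(t+1)f(y)\le t f(x)+f^x(s)+\frac{C}{t+1}. \tag{4}$$

*In particular, $f^x(s)\ge -C$.*

*Proof.* Integrating (3) along the segment from $x$ to $y$ bounds the linearization error by $K\|y-x\|_\infty^2$. Thus $p(y)-p^x(y)\le\hat K\|y-x\|_\infty^2$. Every edge has a nonnegative linearization error, and feasibility gives $T\ge d_{\min}$. Hence

$$d_P(y)-d_P^x(y)\le\sum_{e\in E}\big(d_e(y)-d_e^x(y)\big)\le\frac{K_D}{T}\|y-x\|_\infty^2\le\hat K\|y-x\|_\infty^2 .$$

Since $\|y-x\|_\infty\le u_{\max}/(t+1)$, in both cases $f(y)\le f^x(y)+C/(t+1)^2$. As $f^x$ is affine, $(t+1)f^x(y)=tf(x)+f^x(s)$, and (4) follows. For the last claim, take $t=0$ and use $f\ge0$. □

### B. The Algorithm

Set

$$\delta:=\frac\epsilon4,\qquad t_0:=\Big\lceil\frac C\delta\Big\rceil,\qquad\gamma:=\frac1{t_0W},\qquad N:=\Big\lceil\frac{1+\ln|\mathscr P|}{\gamma\delta}\Big\rceil .$$

The iterate $x_t$ is a mean of $t$ points, of which the first $t_0$ equal $l$. Starting the count at $t_0$ keeps the error term in (4) below $\delta$.

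---

**Algorithm 1** Gate sizing by averaging knapsack solutions

1. Set $x_{t_0}:=l$.
2. For $t=t_0,\dots,N-1$, let $\omega_P:=\exp(\gamma t\,d_P(x_t))$ for $P\in\mathscr P$. Find an optimum solution $s_t$ of

$$\min\Big\{p^{x_t}(s)\ :\ s\in X,\ \ \sum_{P\in\mathscr P}\omega_P\,d_P^{x_t}(s)\le\sum_{P\in\mathscr P}\omega_P\Big\}, \tag{5}$$

   and set $x_{t+1}:=(t\,x_t+s_t)/(t+1)$.

3. Return $x_N$.

---

The point $x^*$ is always feasible for (5), because $d_P^{x_t}(x^*)\le d_P(x^*)\le1$.

### C. Implementing an Iteration

We use the following classical fact ([2], see also [12, Section 17.1]). For $a,c\in\mathbb R^m_{\ge0}$ and $b\ge0$, the fractional knapsack problem $\max\{\langle c,\xi\rangle:\langle a,\xi\rangle\le b,\ \xi\in[0,1]^m\}$ can be solved in time $\mathcal O(m)$.

**Lemma 2.** *An iteration of Algorithm 1 takes time $\mathcal O(T_{grad})$.*

*Proof.* Following [10], we never list the paths. Put $z_e:=\exp(\gamma t\,d_e(x_t))$, so that $\omega_P=\prod_{e\in P}z_e$. Let $\alpha_v=1$ at the sources of $G$ and $\beta_v=1$ at the sinks. Compute the other values in topological and reverse topological order by

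$$\alpha_w=\sum_{e=(v,w)}\alpha_vz_e,\qquad\beta_v=\sum_{e=(v,w)}z_e\beta_w .$$

Then $\alpha_v$ is the total weight of the paths from a source to $v$, and $\beta_v$ is that of the paths from $v$ to a sink. So the maximal paths through $e=(v,w)$ have total weight $\omega_e:=\alpha_vz_e\beta_w$, and the constraint in (5) reads

$$\sum_{e\in E}\omega_e\,d_e^{x_t}(s)\le\sum_{v\text{ sink}}\alpha_v .$$

Two gradient computations now give (5) explicitly as a linear program over a box with one further constraint.

Start at a corner of the box that minimizes the left side of this constraint. Its slack is nonnegative and serves as the knapsack capacity. Moving one coordinate to the other end of its interval is an item, whose weight is the slack it uses and whose profit is the decrease of the objective. Discarding items of negative profit leaves a fractional knapsack problem with at most $n$ items. □

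With all $z_e=1$, the same recursion computes the number $|\mathscr P|$ needed for $N$.

### D. Running Time Analysis

**Theorem 3.** *Assume A1, A2, and A4–A6, with Lipschitz constants as in (3). If (2) is feasible and $0<\epsilon\le1$, then Algorithm 1 computes an $\epsilon$-solution in time*

$$\mathcal O\big(T_{grad}\cdot C\,W\epsilon^{-2}(1+\log|\mathscr P|)\big).$$

*Proof.* The running time follows from Lemma 2 and the choice of $N$.

*Power.* As $x^*$ is feasible for (5), we have $p^{x_t}(s_t)\le p^{x_t}(x^*)\le p(x^*)$. By Lemma 1,

$$(t+1)\,p(x_{t+1})\le t\,p(x_t)+p(x^*)+\delta .$$

Initially $p(l)=1\le p(x^*)$ by A2. Induction gives $p(x_t)\le p(x^*)+\delta\le(1+\epsilon)p(x^*)$ for all $t$.

*Delay.* Consider the potential $\Psi_t:=\sum_P\exp(\gamma t\,d_P(x_t))$, which is the sum of the weights $\omega_P$ in iteration $t$. Fix $t$ and put $a_P:=d_P^{x_t}(s_t)$. Lemma 1 and convexity give $-C\le a_P\le W$. As in the variance bound of [3], we expand $(W-a_P)(a_P+C)\ge0$ to get

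$$a_P^2\le(W-C)\,a_P+CW .$$

Since $\gamma CW\le\delta$ and $C,W\ge1$, both $\gamma C$ and $\gamma W$ are at most $\delta\le1$. The inequality $\exp(z)\le1+z+z^2$ for $|z|\le1$ therefore yields

$$\exp(\gamma a_P)\le1+\gamma\kappa\,a_P+\gamma\delta,\qquad\text{where }\kappa:=1+\gamma(W-C)\in[0,1+\delta].$$

By (5), $\sum_P\omega_Pa_P\le\Psi_t$. Applying (4) to every path, we obtain

$$\Psi_{t+1}\le\sum_P\omega_P\exp(\gamma a_P+\gamma\delta)\le\Psi_t\,(1+\gamma\kappa+\gamma\delta)\exp(\gamma\delta)\le\Psi_t\exp\big(\gamma(1+3\delta)\big).$$

Moreover $\ln\Psi_{t_0}\le\ln|\mathscr P|+\gamma t_0W=\ln|\mathscr P|+1\le\gamma\delta N$. Hence, for every path $P$,

$$\gamma N\,d_P(x_N)\le\ln\Psi_N\le\gamma\delta N+\gamma(1+3\delta)N=\gamma N(1+\epsilon).\qquad\square$$

The value $W$ need not be known. Any upper bound works in its place, the power estimate does not use $W$, and the delays of the output can be checked by a longest path computation. Trying $1,2,4,\dots$ for $W$ costs only a constant factor.

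It remains to express the bound in terms of the width $\rho$ of [5]. For a power budget $B$, the *usages* of $x$ are $power(x)/B$ and the numbers $d_P(x)$. Let $\lambda^*$ be the minimum over $x\in X$ of the largest usage. The *width* is the largest usage of any $x\in X$, divided by $\lambda^*$. In (1), $\rho\ge1$ bounds the width for the budgets tested by the binary search. The two logarithmic factors and the number $u_{\max}^2\hat K/\epsilon$ of inner iterations are read as at least $1$.

**Corollary 4** (Theorem 6 of [5])**.** *Assume A1–A6, with Lipschitz constants as in (3). If (2) is feasible, an $\epsilon$-solution can be computed in time (1).*

*Proof.* For the optimum budget, and for any budget that the binary search accepts, $\lambda^*\le1+\epsilon\le2$. Thus $W\le2\rho$. As $\hat U\ge1$, the bound of Theorem 3 is within (1). □

## IV. Gradients in the maximum norm

In the proof of [5, Theorem 3], the Lipschitz condition is written as

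$$\|\nabla f(x)-\nabla f(y)\|_\infty\le K\|x-y\|_\infty . \tag{6}$$

This implies (3) with constant $nK$, so under (6) our Theorem 3 always holds with $n\hat K$ in place of $\hat K$. We now examine when (1) holds without this loss.

### A. Local Delay Functions

Suppose that each edge delay depends on at most $\Delta$ gates. In the RC model, $\Delta$ is a constant if the fan-out is bounded, which [5] also assumes when verifying A5. For constant $\Delta$, the next theorem gives (1), since $W\le2\rho$. As in [5], a bound on the width is part of the input.

**Theorem 5.** *Let (2) be feasible. Assume A1–A3, A6, and A5 in the sense of (6), and let each edge delay depend on at most $\Delta$ gates. Put $C':=\max\{1,\Delta u_{\max}^2K_D/d_{\min}\}$. Given $W$, or an upper bound used in its place, an $\epsilon$-solution can be computed in time*

$$\mathcal O\big(T_{grad}\cdot C'\,W\hat U\epsilon^{-3}(1+\log|\mathscr P|)\big).$$

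*Proof.* Let $x,y\in X$, $e\in E$, and $D:=\sum_{e'\in E}d_{e'}$. Let $y'$ agree with $y$ on the gates on which $d_e$ depends, and with $x$ elsewhere. Then

$$d_e(y)-d_e^x(y)\le D(y')-D^x(y')\le\frac{K_D}T\|y'-x\|_\infty\|y'-x\|_1\le\frac{\Delta K_D}{T}\|y-x\|_\infty^2 .$$

By feasibility, a path has at most $T/d_{\min}$ edges. So Lemma 1 holds for all $d_P$ with $C'$ in place of $C$.

For the power we use a fixed piecewise linear model instead of linearizations. Let $k:=\lceil\hat U/\epsilon\rceil$ and $M:=\lceil W\rceil k$. Evaluate each $power_g$ at $M+1$ equidistant points from $l_g$ to $u_g$. Keep $l_g$ and, for each $j=1,\dots,k$, the largest grid point (if any) with value at most $\frac jk\,power_g(u_g)$. Let $q_g$ interpolate $power_g$ linearly between the kept points. It is convex, nondecreasing, and at least $power_g$. Put $q(x):=\sum_gq_g(x_g)$.

Consider $x^-:=x^*+(l-x^*)/M$ and $x^+:=x^*+(u-x^*)/M$. Each interval $[x_g^-,x_g^+]$ contains a grid point. Rounding its value up to the next level, we find a kept point that is at least $x_g^-$ and has value at most $power_g(x_g^+)+power_g(u_g)/k$. Convexity and A3 now give

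$$q(x^-)\le power(x^+)+\frac{power(u)}k\le(1+2\epsilon)\,power(x^*),\qquad d_P(x^-)\le1+\frac WM\le1+\epsilon .$$

Run Algorithm 1 with constant $C'$, cycle time $(1+\epsilon)T$, and objective $q(s)$ in (5). The point $x^-$ is feasible in every step, so $q(s_t)\le q(x^-)$. Also $q(l)\le q(x^-)$. By convexity, $power(x_N)\le q(x_N)\le q(x^-)$. The delay analysis is unchanged and gives $delay_P(x_N)\le(1+\epsilon)^2T$. Using $\epsilon/3$ in place of $\epsilon$ yields an $\epsilon$-solution.

Each step is still a fractional knapsack problem, with one item per linear piece. Indeed, by convexity the profit per unit length does not increase as a gate moves away from its starting end. So the chosen fractions of its pieces can be replaced by an initial segment of the same length without loss. A step takes time $\mathcal O(T_{grad}+nk)=\mathcal O(k\,T_{grad})$, and building $q$ takes time $\mathcal O(M\,T_{grad})$. □

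### B. General Delay Functions

If all of its parameters are constant, (1) allows only a constant number of gradient evaluations. Under (6), and without a restriction such as locality, this is too few. To show this, we apply the adversary argument of [9] to averages of many gate sizes.

**Proposition 6.** *For every $m\ge1$ there is a family of feasible instances satisfying A1–A6 in the sense of (6), with $|\mathscr P|=\hat K=\hat U=1$, $u_{\max}=3$, and $\rho\le2$, that has the following property. Every deterministic algorithm that accesses the delay only through fewer than $m$ evaluations of its value and gradient fails to find a $\frac14$-solution for some instance of the family.*

*Proof.* Let $\tau:=1/(4m)$. For a permutation $\pi$ and signs $\sigma_i\in\{\pm1\}$, define

$$h(z):=\max_{1\le i\le m}\big(\sigma_iz_{\pi(i)}-i\tau\big)\qquad(z\in\mathbb R^m).$$

Let $\tilde h$ be the convolution of $h$ with a fixed smooth symmetric probability density supported in $[-\tau/4,\tau/4]^m$. Then $\tilde h$ is convex and $h\le\tilde h\le h+\tau/4$. It satisfies (6) with a positive integer constant $L$ that depends only on $m$.

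Take $m$ groups of $L$ gates, each with constant power $1$ and sizes in $[1,3]$. Let $z_i(x)+2$ be the mean size in group $i$. The timing graph is a single edge with delay $3+\tilde h(z(x))\in[1,4]$, and $T=2$. Averaging divides each partial derivative by $L$, so we may take $K_D=d_{\min}=1$ and $K_P=0$. Any $x$ with $z_{\pi(i)}(x)=-\sigma_i$ for all $i$ is feasible.

We may assume that the algorithm makes exactly $m-1$ queries, and we treat its output as query $m$. At query $i$, let $z$ be the vector of shifted means. Choose $\pi(i)$ as an unused index maximizing $|z_{\pi(i)}|$, and choose $\sigma_i$ so that $\sigma_iz_{\pi(i)}\ge0$. Whatever is chosen later, all later terms of $h$ lie at least $\tau$ below the $i$-th term at $z$. They do not affect $h$ within maximum-norm distance $\tau/2$ of $z$, and hence do not affect $\tilde h$ near $z$. So every query can be answered consistently with the final instance.

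At the output, $h\ge-m\tau=-\frac14$. The delay is therefore at least $\frac{11}4>\frac54T$. □

## V. Comparison to the resource sharing proof

Both proofs use the path formulation and the weight recursion of [10]. The proof in [5] further needs:

- the convergence theorem for resource sharing [14],
- the convergence theorem for the conditional gradient method [11],
- a conversion of additive into relative oracle error that is uniform in the weights, and
- an approximate feasibility test, together with a binary search over its answers.

Here these are replaced by Lemma 1 and the two estimates in the proof of Theorem 3. No Lagrangian subproblem has to be solved accurately, because (4) charges the linearization error directly to the running mean. No budget has to be guessed, because power remains the objective in (5). The imported knapsack algorithm plays no role in the convergence argument, and plain sorting could replace it at a cost of $\mathcal O(n\log n)$ per iteration.

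We do not treat the separate bound of [5, Lemma 7], which is quoted there from [10] and has $|E|$ in place of $\rho\hat U$.

## VI. Conclusion

For feasible convex instances that satisfy A1, A2, and A4–A6 in the sense of (3), a mean of $\mathcal O(CW\epsilon^{-2}(1+\log|\mathscr P|))$ points, obtained from fractional knapsack problems and the minimum sizing, is an $\epsilon$-solution. This gives the main theorem of [5] by an elementary argument, with a better running time and without assumption A3.

## References

[1] S. Arora, E. Hazan and S. Kale: "The Multiplicative Weights Update Method: A Meta-Algorithm and Applications", Theory of Computing 8, 2012, 121–164.

[2] E. Balas and E. Zemel: "An Algorithm for Large Zero-One Knapsack Problems", Operations Research 28(5), 1980.

[3] R. Bhatia and C. Davis: "A Better Bound on the Variance", American Mathematical Monthly 107(4), 2000, 353–357.

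[4] Y. Cheng, G. Lan, S. Masiha and H.E. Romeijn: "Projection-Free Functional Constrained Optimization for Risk Aversion and Sparsity Control", arXiv:2210.05108.

[5] S. Daboul, N. Hähnle, S. Held and U. Schorr: "Provably Fast and Near-Optimum Gate Sizing", IEEE TCAD 37(12), 2018.

[6] Y.M. Ermoliev, A.V. Kryazhimskii and A. Ruszczyński: "Constraint Aggregation Principle in Convex Optimization", Mathematical Programming 76, 1997, 353–372.

[7] J.P. Fishburn and A.E. Dunlop: "TILOS: A Posynomial Programming Approach to Transistor Sizing", ICCAD 1985, 326–328.

[8] M. Frank and P. Wolfe: "An Algorithm for Quadratic Programming", Naval Research Logistics Quarterly 3, 1956, 95–110.

[9] C. Guzmán and A. Nemirovski: "On Lower Complexity Bounds for Large-Scale Smooth Convex Optimization", Journal of Complexity 31(1), 2015, arXiv:1307.5001.

[10] N. Hähnle: "Time-Cost Tradeoff and Steiner Tree Packing with Multiplicative Weights", Technical report no. 1511115, Research Institute for Discrete Mathematics, University of Bonn, 2015.

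[11] M. Jaggi: "Revisiting Frank-Wolfe: Projection-Free Sparse Convex Optimization", ICML 2013, 427–435.

[12] B. Korte and J. Vygen: "Combinatorial Optimization: Theory and Algorithms", 6th edition, Springer, 2018.

[13] G. Lan, E. Romeijn and Z. Zhou: "Conditional Gradient Methods for Convex Optimization with General Affine and Nonlinear Constraints", SIAM Journal on Optimization 31(3), 2021, arXiv:2007.00153.

[14] D. Müller, K. Radke and J. Vygen: "Faster Min-Max Resource Sharing in Theory and Practice", Mathematical Programming Computation 3(1), 2011, 1–35.

[15] S.A. Plotkin, D.B. Shmoys and É. Tardos: "Fast Approximation Algorithms for Fractional Packing and Covering Problems", Mathematics of Operations Research 20, 1995, 257–301.

[16] G. Zuzic: "A Simple Boosting Framework for Transshipment", arXiv:2110.11723, Appendix A.
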